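# Relaxing Exclusion, Exogeneity, and Functional Form at Once: Identification in Triangular Models with a Generic First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rejected instrumental variable model can be blamed on its functional form, on a direct effect of the instrument, or on the instrument's endogeneity. We allow all three failures together. The treatment and the instrument are continuous, and the outcome is built from a scalar unobservable by finitely many unknown smooth monotone transformations, each indexed by either the treatment or the instrument. Instrument validity is replaced by stability of the copula that governs selection. We prove that all individual treatment effects are point identified for a generic first stage, with a single instrument and no bound on the number of transformations. Validity can then be confirmed as well as refuted. For vector instruments we give an explicit rank condition. When only exogeneity is in doubt, we characterize the failures of identification exactly: the treatment and the error must follow transformed location-scale models with a common scale.

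**Keywords:** Invalid instruments, nonseparable models, exclusion restriction, verifiability, control functions.

## 1 Introduction

Goff, Kédagni, and Wu (2024), henceforth GKW, study what can be learned from testing an instrumental variable (IV) model. They show that a parametric separable model can be refuted but not confirmed: data that pass their test can always have come from an invalid instrument. They also show that, under a one-to-one condition on the first stage, the model becomes untestable once the outcome equation is unrestricted. A researcher who faces a rejection must therefore choose what to give up. She can keep the functional form and relax validity, as in Conley, Hansen, and Rossi (2012), Nevo and Rosen (2012), and Masten and Poirier (2021). Or she can keep validity and relax the functional form, as GKW do following Imbens and Newey (2009).

In this paper, we ask whether the data can make this choice. Our leading model is

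$$Y=\delta\big(Z,g(X,U)\big),\tag{1}$$

where $X$ is a continuous treatment, $Z$ is a continuous instrument, and $g$ and $\delta$ are unknown, smooth, and increasing in their last argument. The function $\delta$ violates the exclusion restriction. The distribution of the scalar $U$ may change freely with $Z$, which violates exogeneity. We retain one implication of the usual independence assumption: the copula of $X$ and $U$ given $Z=z$ does not vary with $z$. We also allow the treatment and the instrument to act in any finite number of alternating stages.

We obtain three results. Theorem 1 shows that treatment effects are identified unless the distribution of $X$ given $Z$ solves one of a fixed list of polynomial differential equations. The condition involves neither the outcome nor any unobservable, and it holds generically. Theorem 2 gives a rank condition for vector instruments. In model (1), it asks for seven linearly independent first-stage responses. Under either condition, the data determine whether the instrument is valid. Theorem 3 gives a necessary and sufficient condition for identification when $\delta$ is absent. The linear model with an additive first stage is one of its exceptions, which accounts for the nonverifiability result of GKW.

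The literature on testability begins with Pearl (1995). Kitagawa (2015) tests validity with a binary treatment, and Gunsilius (2021) proves that it cannot be tested in the unrestricted model with a continuous one. Scalar monotone heterogeneity is used by Torgovitsky (2015) and D'Haultfœuille and Février (2015) to obtain identification with a valid instrument, even a discrete one. The copula interpretation of their independence assumption appears in Torgovitsky (2011).

The closest work drops part of instrument validity. Klein and Vella (2010) and Lewbel (2012) identify linear models through heteroskedasticity. The constant correlation assumption of Klein and Vella is a moment version of our copula assumption. D'Haultfœuille, Hoderlein, and Sasaki (2023, 2024) allow direct effects in nonseparable models, but keep exogeneity and need treatment distributions that cross. Bruneel-Zupanc and Beyhum (2024) combine an excluded variable with a second, conditionally exogenous one. Chen (2026) uses a stable copula together with panel data and further restrictions on that copula. Our results need no crossing point, second variable, panel, or parametric restriction.

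The proofs draw on classical ideas. Counting Taylor coefficients to restrict superpositions of bivariate functions goes back to Hilbert (1902) and Ostrowski (1920). That count alone gives nothing here, because the first stage is itself bivariate. The main step is to show that two competing explanations of the same data have only boundedly many free coefficients at each order. Theorem 2 adapts Bol's bound on the rank of a planar web (Blaschke and Bol, 1938). Theorem 3 uses a group of quantile maps, as in D'Haultfœuille and Février (2015), and a version of Cartan's (1908) analysis of the symmetries of 3-webs.

Section 2 sets out the model. Section 3 gives the identification and verification results, Section 4 characterizes the exceptions, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Triangular Models with an Invalid Instrument

### 2.1 Simple Linear IV Model

Suppose that

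$$Y=\beta X+U,\qquad X=\pi(Z)+\nu,\qquad U=\gamma(Z)+E,$$

where $(E,\nu)$ is independent of $Z$. For any number $b$,

$$Y=(\beta-b)X+\big(\gamma(Z)+b\pi(Z)\big)+(E+b\nu).$$

This has the same form, so every slope fits the data. An instrument that is valid in the first description is invalid in the second. This is the construction behind Proposition 1 of GKW.

The construction depends on the first stage being additive. Let $F(x|z)$ be the conditional CDF of $X$ and let $V=F(X|Z)$. If $Y=g(X)+\gamma(Z)+E$ with $(E,V)$ independent of $Z$, then

$$\mathbb E[Y|X,Z]=g(X)+\gamma(Z)+\mathbb E[E|V].$$

As in the additive models of Newey, Powell, and Vella (1999), a second decomposition requires a relation $j(F(x|z))=a(x)+b(z)$ with $j$ nonconstant. Most first stages admit none. In nonseparable models, the sum $a(x)+b(z)$ becomes a composition of arbitrary bivariate functions, and this argument no longer applies.

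### 2.2 Extension to Nonseparable Models

The instrument has full support on a connected open set $\mathcal Z\subset\mathbb R^d$, with $d\ge1$. We take $X$ and $Y$ to range over $\mathbb R$. Other open intervals are covered by relabeling. Smooth means $C^\infty$.

**Assumption 1 (First stage).** $F(x|z)$ is smooth in $(x,z)$, and its density $f(x|z)$ is positive.

We write $h_z=F(\cdot|z)^{-1}$, so that $X=h_Z(V)$.

**Assumption 2 (Stable selection).** There is a scalar unobservable $E$ such that $(E,V)$ is independent of $Z$. The quantile function $L_v(r)$ of $E$ given $V=v$ is smooth in $(v,r)$, and each $L_v$ is an increasing diffeomorphism from $(0,1)$ onto $\mathbb R$.

A *layer* is a smooth function $\phi(c,t)$, where $c$ is either $x$ or $z$, such that $\phi_c=\phi(c,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. The inverse of a layer in $t$ is again a layer.

**Assumption 3 (Finite depth).** For some integer $\ell\geq 1$, called the depth, $Y=K_{X,Z}(E)$, where

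$$K_{x,z}=\delta^{\ell}_z\circ g^{\ell}_x\circ\cdots\circ\delta^1_z\circ g^1_x\circ\delta^0_z$$

is a composition of unknown layers.

Layers may be identity maps, so depth $\ell$ includes all smaller depths. A *structure* is a pair $(K,L)$ satisfying Assumptions 2 and 3. Potential outcomes are $Y_x=K_{x,Z}(E)$. We call the instrument *valid* if $K$ does not depend on $z$. In that case we have the triangular model of GKW with a scalar monotone unobservable.

**Example 1 (Direct effect and endogeneity).** Depth one is model (1), with $U=\varepsilon_Z(E)$ and $K_{x,z}=\delta_z\circ g_x\circ\varepsilon_z$. The layer $\varepsilon$ lets every quantile of $U$ move with $Z$. Assumption 2 then says that the copula of $(X,U)$ given $Z=z$ is the same for all $z$.

**Example 2 (Interactions).** Let

$$Y=b_0(Z)+\sum_{i=1}^{\ell}a_i(X)b_i(Z)+E,$$

with $b_1,\dots,b_\ell>0$. This has depth $\ell$: divide $E$ by $b_1$, add $a_1$, multiply by $b_1/b_2$, add $a_2$, and so on. Any smooth $b$ is a difference of two positive smooth functions, so Assumption 3 covers every finite sum of treatment–instrument interactions.

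We say that the model is *identified at depth $\ell$* if any two structures of depth $\ell$ that generate the data satisfy $K_{x,z}=K'_{x,z}\circ N$ for a single increasing map $N$. The map $N$ only changes the units of $E$.

**Lemma 1.** *Two structures $(K,L)$ and $(K',L')$ with first stage $F$ generate the same distribution of $(Y,X,Z)$ if and only if*

$$(K'_{x,z})^{-1}\circ K_{x,z}(e)=N\big(F(x|z),e\big)\quad\text{for all }x,z,e,\tag{2}$$

*where $N(v,\cdot)=L'_v\circ L_v^{-1}$.*

*Proof.* By Assumption 2, the quantile function of $Y$ given $(X,Z)=(x,z)$ is $K_{x,z}\circ L_{F(x|z)}$. Equate these functions for the two structures. By continuity, equality almost everywhere implies equality everywhere. ∎

Identification therefore amounts to showing that (2) forces $\partial_vN\equiv0$.

**Remark 1.** Assumption 3 cannot simply be dropped. With $K$ unrestricted, any $L'$ fits the data, since (2) can be solved for $K'$. With finite depth, the model is testable. The conditional quantile function of $Y$, as a function of $x$, $z_1$, and the quantile index, has on the order of $M^3$ Taylor coefficients up to degree $M$. They are polynomials in $O(\ell M^2)$ coefficients of the layers, $L$, and $F$. For large $M$ they must therefore satisfy a nontrivial polynomial equation.

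## 3 Identification and Verification

### 3.1 A Generic First Stage

Give the set of first stages satisfying Assumption 1 the topology of uniform convergence of each derivative on compact sets. This is a Baire space.

**Theorem 1.** *For every $\ell$ there is a nonzero polynomial $\Psi_\ell$, depending only on $\ell$, in the partial derivatives of $F$ with respect to $(x,z_1)$ of orders up to $(4\ell+2)(4\ell+3)$, with the following properties.*

*(a) If $\Psi_\ell[F]$ does not vanish identically on any nonempty open subset of $\mathbb R\times\mathcal Z$, then the model is identified at depth $\ell$.*

*(b) The first stages that satisfy this condition for every $\ell$ contain a dense $G_\delta$ set. For these first stages, the model is identified among all structures of finite depth.*

*Proof.* See Appendix A. ∎

Genericity is required only of the observed distribution of $(X,Z)$. The layers and the copula are arbitrary, both in the true structure and in its competitors. The instrument may be scalar, and its support may be an arbitrarily short interval. If $F$ is real analytic, it is enough that $\Psi_\ell[F]\ne0$ at one point.

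**Remark 2.** Some condition on the first stage is necessary. Suppose that $j(F(x|z))=b_0(z)+\sum_{i\le\ell}a_i(x)b_i(z)$, with $j$ smooth and strictly increasing and $b_1,\dots,b_\ell>0$. By Example 2, $K_{x,z}(e)=e+j(F(x|z))$ has depth $\ell$. It generates the same data as $K'_{x,z}(e)=e$ with $L'_v=L_v+j(v)$. The treatment raises every outcome in the first structure and has no effect in the second.

### 3.2 A Rank Condition

The polynomial in Theorem 1 comes from an elimination argument. With a vector instrument there is a direct criterion. Let $\mathcal R(x,z)$ be the rank of the array

$$\big(\partial_x^r\partial_{z_j}F(x|z)\big)_{r\ge0,\ 1\le j\le d}.$$

If $F$ is real analytic, this is the number of linearly independent functions among the $\partial_{z_j}F(\cdot|z)$.

**Theorem 2.** *Suppose there is a $z_0\in\mathcal Z$ such that $\mathcal R(x,z_0)>(\ell+1)(2\ell+1)$ for a dense set of $x$. Then the model is identified at depth $\ell$. In particular, rank seven identifies model (1).*

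*Proof.* See Appendix B. ∎

**Example 3 (Quantile regression first stage).** Let $X=\gamma_0(V)+\sum_jZ_j\gamma_j(V)$ with real-analytic coefficients. Then $\partial_{z_j}F=-f\cdot\gamma_j(F)$. Model (1) is identified if seven of the coefficient curves $\gamma_1,\dots,\gamma_d$ are linearly independent. No component of $Z$ has to be excluded or exogenous.

### 3.3 Which Assumption Failed?

**Corollary 1.** *Suppose the data are generated by a structure of depth $\ell$, and the condition of Theorem 1(a) or Theorem 2 holds.*

*(a) Each unit's potential outcomes are identified functions of its observables, namely $Y_x=K_{x,Z}\circ K_{X,Z}^{-1}(Y)$. Hence the average structural function $\mathbb E[Y_x]$ and the marginal treatment effects $\mathbb E[Y_x-Y_{x'}|V=v]$ are identified whenever they exist.*

*(b) If the instrument is valid in one structure of depth $\ell$ that generates the data, it is valid in all of them.*

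*(c) In Example 1, normalize $\delta_{z_0}$ and $\varepsilon_{z_0}$ to be the identity at some $z_0$. Then $g$ is identified up to the units of $E$. The direct effect $\delta$ and the endogeneity $\varepsilon$ are separately identified, up to the same units, if the identity is the only increasing diffeomorphism that commutes with every $g_x\circ g_{x'}^{-1}$.*

*Proof.* Parts (a) and (b) follow from $K_{x,z}=K'_{x,z}\circ N$. For (c), change units so that $N$ is the identity. Setting $z=z_0$ gives $g=g'$. Then $c=(\delta'_z)^{-1}\circ\delta_z$ satisfies $g_x^{-1}\circ c\circ g_x=\varepsilon'_z\circ\varepsilon_z^{-1}$ for every $x$. So $c$ commutes with every $g_x\circ g_{x'}^{-1}$ and is the identity. It follows that $\delta=\delta'$ and $\varepsilon=\varepsilon'$. ∎

Part (b) reverses the conclusion for the linear model. Within Assumptions 1–3, data that fit a valid instrument could not have come from an invalid one.

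The condition in (c) is a requirement of treatment effect heterogeneity. Let $\eta(x,y)=\partial_xg(x,g_x^{-1}(y))$ be the marginal effect at outcome level $y$. A commuting map $c$ satisfies $c'(y)\eta(x,y)=\eta(x,c(y))$. The condition therefore holds if, for some $x_1$ and $x_2$, the ratio $\eta(x_1,y)/\eta(x_2,y)$ is well defined and strictly monotone in $y$.

## 4 When Identification Fails

Suppose now that only exogeneity is in doubt:

$$Y=g_X(U),\qquad U=\varepsilon_Z(E).\tag{3}$$

Here we can describe all the exceptions. The true structure is smooth. Competing structures of the form (3) need only be continuous, with increasing bijections in place of diffeomorphisms.

Fix $z_0\in\mathcal Z$ and define the quantile maps

$$T_z=h_z\circ h_{z_0}^{-1},\qquad S_z=\varepsilon_z\circ\varepsilon_{z_0}^{-1}.$$

Call the structure *exceptional* if there are

- a nonempty open interval $I$ with $S_z(I)=I$ for all $z$,
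- a continuous strictly increasing $k:\mathbb R\to\mathbb R$ and an increasing bijection $m:I\to\mathbb R$, and
- functions $\mu_1$, $\mu_2$, and $\sigma>0$ on $\mathcal Z$,

such that, for all $z$,

$$k\circ T_z=\mu_1(z)+\sigma(z)k\ \text{ on }\mathbb R,\qquad m\circ S_z=\mu_2(z)+\sigma(z)m\ \text{ on }I.\tag{4}$$

When $I=\mathbb R$, this says that $k(X)$ and $m(U)$ follow location-scale models in $Z$ with the same scale function. A smaller $I$ describes the same property on a fixed range of quantiles of $U$ given $Z$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $g$ and $\varepsilon$ are layers, and that there is no $x$ at which $F(x|z)$ is constant in $z$. Then model (3) is identified if and only if the structure is not exceptional.*

*Proof.* See Appendix C. ∎

Klein and Vella (2010) require the ratio of two error scales to vary with $Z$. Theorem 3 gives the nonparametric counterpart: no monotone transformations may make that ratio constant.

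**Remark 3.** The first equation in (4) involves observables only. It fails if the functions $x\mapsto\partial_{z_j}F(x|z)/f(x|z)$ span at least three dimensions as $z$ and $j$ vary, which is possible with a scalar instrument. To see this, choose three of these functions and three points at which they form a nonsingular matrix. By the inverse function theorem, compositions of the maps $T_{z'}\circ T_z^{-1}$ move $(x_1,x_2,x_3)$ over an open set. Under (4) they would preserve $(k(x_3)-k(x_1))/(k(x_2)-k(x_1))$, which is not constant on any open set.

## 5 Summary and Discussion

We have shown that functional form, exclusion, and exogeneity can be relaxed together without losing point identification. For a generic first stage, the data determine the treatment effects and whether the instrument is valid. With suitable effect heterogeneity, they also separate a direct effect from endogeneity.

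These conclusions rest on scalar monotone heterogeneity, a stable copula, smoothness, and a continuous instrument. They concern the population distribution. We do not treat estimation, which we expect to be difficult near the first stages of Remark 2. We also do not claim that the rank bound in Theorem 2 is sharp, and an explicit description of the exceptions in model (1) remains open.

## References

Blaschke, W., and G. Bol (1938). *Geometrie der Gewebe*. Springer.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Bruneel-Zupanc, C., and J. Beyhum (2024). Identification with possibly invalid IVs. arXiv:2401.03990.

Cartan, É. (1908). Les sous-groupes des groupes continus de transformations. *Annales Scientifiques de l'École Normale Supérieure* 25.

Chen, Z. (2026). Changes-in-changes with a continuous treatment. arXiv:2612.32154.

Conley, T., C. Hansen, and P. Rossi (2012). Plausibly exogenous. *Review of Economics and Statistics* 94.

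D'Haultfœuille, X., and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

D'Haultfœuille, X., S. Hoderlein, and Y. Sasaki (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. *Journal of Econometrics* 234.

D'Haultfœuille, X., S. Hoderlein, and Y. Sasaki (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics* 240.

Goff, L., D. Kédagni, and H. Wu (2024). Testing identifying assumptions in parametric separable models: A conditional moment inequality approach. arXiv:2410.12098.

Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika* 108.

Hilbert, D. (1902). Mathematical problems. *Bulletin of the American Mathematical Society* 8.

Imbens, G., and W. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

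Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Klein, R., and F. Vella (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics* 154.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30.

Masten, M., and A. Poirier (2021). Salvaging falsified instrumental variable models. *Econometrica* 89.

Nevo, A., and A. Rosen (2012). Identification with imperfect instruments. *Review of Economics and Statistics* 94.

Newey, W., J. Powell, and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

Ostrowski, A. (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift* 8.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*.

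Torgovitsky, A. (2011). Identification of nonseparable models with general instruments. Working paper, Yale University.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

## Appendix A. Proof of Theorem 1

We use three facts about semialgebraic sets (Bochnak, Coste, and Roy, 1998, Chapter 2; van den Dries, 1998, Chapter 4).

- A coordinate projection of a semialgebraic set is semialgebraic and has no larger dimension.
- If every fiber of the projection has dimension at most $c$, the dimension of the set exceeds that of its image by at most $c$.
- A semialgebraic subset of $\mathbb R^D$ of dimension less than $D$ lies in the zero set of a nonzero polynomial.

**Lemma 2.** *Let $H_1,\dots,H_q$ be distinct two-dimensional spaces of linear forms on $\mathbb R^3$. Let $\mathcal P_m(H_i)$ be the homogeneous polynomials of degree $m$ in the elements of $H_i$. For every $m$, the space of tuples $(P_1,\dots,P_q)$ with $P_i\in\mathcal P_m(H_i)$ and $\sum_iP_i=0$ has dimension at most $q(q-1)/2$.*

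*Proof.* Let $D_j$ be the derivative along a nonzero vector annihilated by $H_j$. It kills $\mathcal P_m(H_j)$. For $i\ne j$, it acts on $\mathcal P_m(H_i)$ as a nonzero directional derivative in two variables, so its kernel there has dimension one. Hence $D_1\cdots D_{i-1}$ has a kernel of dimension at most $i-1$ on $\mathcal P_m(H_i)$. In a solution with $P_{i+1}=\dots=P_q=0$, the polynomial $P_i$ lies in that kernel. Summing $i-1$ over $i$ gives the bound. ∎

Fix $z_2,\dots,z_d$ at arbitrary values and write $z$ for $z_1$. After merging its two middle layers, the left side of (2) has $4\ell+1$ layers. So (2) is an identity in $(x,z,e)$ of the form

$$t_0=e,\qquad t_i=\phi_i(c_i,t_{i-1})\ \ (i=1,\dots,n),\qquad t_n=N(F,e),\tag{5}$$

with $c_i\in\{x,z\}$, $\partial_t\phi_i>0$, and $n\le4\ell+1$. Let $\Omega$ be the open set of $(x,z,e)$ on which $\partial_vN(F,e)\ne0$ and $\partial_zF\ne0$.

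**Step 1: Removing redundant layers.** At each point of $\Omega$ define $q=n+2$ planes of covectors:

$$H_i=\operatorname{span}(dc_i,dt_{i-1})=\operatorname{span}(dc_i,dt_i)\quad(i\le n),$$

$$H_{n+1}=\operatorname{span}(dF,de),\qquad H_{n+2}=\operatorname{span}(dx,dz).$$

We claim that every nonempty open subset of $\Omega$ contains a point near which (5) holds, possibly with fewer and only locally defined layers, and at which the planes are distinct.

Since $\partial_et_i>0$, the plane $H_i$ meets $H_{n+2}$ in the line through $dc_i$. The plane $H_{n+1}$ meets it in the line through $dF$. On $\Omega$, the covectors $dx$, $dz$, and $dF$ are pairwise independent. So two planes can coincide only if they belong to layers $i<j$ with $c_i=c_j$.

Suppose $H_i=H_j$ on an open set. Then $dt_j$ lies in $\operatorname{span}(dc_i,dt_{i-1})$ there. So $t_j$ is locally a smooth function of $(c_i,t_{i-1})$, with positive derivative in $t_{i-1}$, and layers $i$ through $j$ can be replaced by one.

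Among all representations (5) on nonempty open parts of the given subset, take one with the fewest layers. Each set $\{H_i=H_j\}$ is then relatively closed and has empty interior. Finitely many such sets cannot cover an open set, which proves the claim.

**Step 2: Counting coefficients.** At such a point, translate all variables and function values to zero. Write a superscript $(m)$ for the homogeneous Taylor term of degree $m$. For $m\ge2$, the degree-$m$ part of (5) is

$$\sum_{i=1}^n\omega_i\,\phi_i^{(m)}\big(c_i,t_{i-1}^{(1)}\big)-N^{(m)}\big(F^{(1)},e\big)-\partial_vN(0,0)\,F^{(m)}(x,z)=R_m.\tag{6}$$

Here $\omega_i=\prod_{j>i}\partial_t\phi_j(0,0)>0$, and the coefficients of $R_m$ are polynomials in Taylor coefficients of degree less than $m$.

As $\phi_1^{(m)},\dots,\phi_n^{(m)},N^{(m)},F^{(m)}$ vary, the $q$ terms on the left range bijectively over $\mathcal P_m(H_1),\dots,\mathcal P_m(H_q)$. By Lemma 2, once the lower-order coefficients are fixed, the solutions of (6) form an affine space of dimension at most $q(q-1)/2$, or the empty set.

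Fix the pattern $(c_1,\dots,c_n)$. Let $\mathcal S_m$ be the set of Taylor coefficients of degrees $1$ through $m$ of $(\phi_1,\dots,\phi_n,N,F)$ that satisfy (5) through degree $m$ and have $\partial_t\phi_i>0$, $\partial_vN\ne0$, $F^{(1)}\neq0$, and distinct planes. This set is semialgebraic. We have $\dim\mathcal S_1\le2q$ and $\dim\mathcal S_m\le\dim\mathcal S_{m-1}+q(q-1)/2$. With $M=q(q-1)$,

$$\dim\mathcal S_M\le2q+\frac{M(M-1)}2<\frac{M(M+3)}2.$$

The last inequality holds because the difference is $2q(q-2)$ and $q\ge3$. The right side is the number of derivatives of $F$ of orders $1$ through $M$. So the projection of $\mathcal S_M$ on those derivatives lies in the zero set of a nonzero polynomial, which depends only on the pattern.

**Step 3: Part (a).** Let $\Psi_\ell$ be $\partial_zF$ times the product of these polynomials over the finitely many patterns with $1\le n\le4\ell+1$. Since $q\le4\ell+3$, it involves derivatives of order at most $(4\ell+2)(4\ell+3)$.

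By Steps 1 and 2, $\Psi_\ell[F]$ vanishes on a dense subset of $\Omega$, and hence on $\Omega$. It also vanishes where $\partial_zF=0$. The values of $z_2,\dots,z_d$ were arbitrary. Therefore $\Psi_\ell[F]=0$ at every point of $\mathbb R\times\mathcal Z$ where $\partial_vN(F(x|z),e)\ne0$ for some $e$. If $\partial_vN\not\equiv0$, these points form a nonempty open set. This proves (a).

**Step 4: Part (b).** The first stages form a $G_\delta$ subset of the Fréchet space $C^\infty(\mathbb R\times\mathcal Z)$. Indeed, positivity of $f$ on a compact set is an open condition. The limits of $F$ as $x\to\pm\infty$ are locally uniform in $z$ by Dini's theorem, so they too are described by countably many open conditions. Hence the space is Baire.

For a fixed point $p$, the set $\{F:\Psi_\ell[F](p)\ne0\}$ is open. It is also dense. Adding a small polynomial times a cutoff function around $p$ preserves Assumption 1 and moves the relevant derivatives at $p$ over an open set, on which $\Psi_\ell$ cannot vanish identically. Intersect these sets over all $\ell$ and a countable dense set of points $p$. Any two structures of finite depth have a common depth, so (b) follows from (a). ∎

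## Appendix B. Proof of Theorem 2

Suppose that (2) holds with $\partial_vN\not\equiv0$. Set $z=z_0$ and choose an open rectangle of $(x,e)$ on which $\partial_vN(F(x|z_0),e)\ne0$.

Write (2) in the form (5). It has $p=2\ell+1$ layers indexed by $z$. Let $s_1,\dots,s_p$ be their outputs, as functions of $(x,e)$. The derivative of the $i$th such layer with respect to $z_j$ is a function of its input, and hence of its output. Call it $\alpha_{ij}(s_i)$. Differentiating (5) in $z_j$ and dividing by $\partial_et_n$ gives

$$\sum_{i=1}^p\frac{\alpha_{ij}(s_i)}{\partial_es_i}=\frac{\partial_vN}{\partial_et_n}\,\partial_{z_j}F(x|z_0).$$

Shrink the rectangle so that each pair $ds_i,ds_{i'}$ is either everywhere independent or everywhere proportional. In the second case, after further shrinking, $s_{i'}=\tau(s_i)$ with $\tau'>0$. Term $i'$ is then a function of $s_i$ divided by $\partial_es_i$, and we absorb it into term $i$. Each $ds_i$ is independent of $dx$ because $\partial_es_i>0$.

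With $s_0=x$, we obtain for every $j$ a solution of

$$\sum_{i=0}^{p'}\omega_i(x,e)\,\alpha_i(s_i)=0,\qquad p'\le p,\tag{7}$$

in which $\alpha_0=\partial_{z_j}F(\cdot|z_0)$. The weights $\omega_i$ do not vanish and do not depend on $j$, and the $ds_i$ are pairwise independent.

Choose a point of the rectangle at which the rank condition holds, and consider the Taylor series of solutions of (7) at that point. If all coefficients of degree less than $m$ vanish, the degree-$m$ coefficients $a_i$ satisfy

$$\sum_{i=0}^{p'}\omega_i\,a_i\,(ds_i)^m=0.$$

By Vandermonde's determinant, the forms $(ds_i)^m$ span a space of dimension $\min(m+1,p'+1)$. So the vectors $(a_i)$ lie in a space of dimension $\max(p'-m,0)$. Summing over $m\ge0$, the Taylor series of solutions span at most

$$p'(p'+1)/2\le(\ell+1)(2\ell+1)$$

dimensions. The same bound applies to the series of the functions $\partial_{z_j}F(\cdot|z_0)$, which contradicts the rank condition. ∎

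## Appendix C. Proof of Theorem 3

### C.1 Reduction and exceptional structures

Given a competing structure, let $w(x,u)=(g'_x)^{-1}(g_x(u))$. Equation (2) becomes $w(h_z(v),\varepsilon_z(e))=\varepsilon'_z(N(v,e))$. It follows that

$$w(T_zx,S_zu)=P_z\big(w(x,u)\big)\tag{8}$$

for the increasing bijections $P_z=\varepsilon'_z\circ(\varepsilon'_{z_0})^{-1}$.

Conversely, let $w$ be continuous, an increasing bijection in $u$, and a solution of (8) for some increasing bijections $P_z$. Then

$$g'_x=g_x\circ w(x,\cdot)^{-1},\qquad\varepsilon'_z=P_z,\qquad N(v,e)=w\big(h_{z_0}(v),\varepsilon_{z_0}(e)\big)$$

define a competing structure. So the model is identified if and only if no such $w$ depends on $x$.

If the structure is exceptional, set $w(x,u)=m^{-1}(m(u)+k(x))$ for $u\in I$ and $w(x,u)=u$ otherwise. This function is continuous because $m$ diverges at the ends of $I$. It solves (8) with $P_z=m^{-1}\circ(\mu_1(z)+\mu_2(z)+\sigma(z)m)$ on $I$ and $P_z=S_z$ elsewhere. Identification fails.

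### C.2 Preliminaries for the converse

Suppose that the structure is not exceptional and that $w$ depends on $x$. We derive a contradiction.

Let $\Gamma$ be the group generated by the maps $(T_z,S_z)$ of the plane. Every $(T,S)\in\Gamma$ satisfies (8) for some $P$. The level sets of $w$ are graphs of continuous functions on $\mathbb R$, which we call *leaves*. The group permutes them.

Since $\mathcal Z$ is connected, all orbits are path connected. On a line, an orbit is therefore a point or an open interval. By the relevance assumption, $\Gamma$ is transitive on the $x$-line. The $u$-line consists of a closed set $\Phi$ of fixed points and of open orbits, which we call *bands*.

Let $\mathfrak g$ be the set of velocity fields, at time zero, of smooth curves in $\Gamma$ through the identity. It is a vector space of fields $(a(x),b(u))$, and it is invariant under $\Gamma$. Differentiating $(T_{z'}T_z^{-1},S_{z'}S_z^{-1})$ in $z'$ shows that some field has $a(x)\ne0$ at any given $x$, and that some field has $b(u)\ne0$ at any given $u\notin\Phi$.

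Call a point *regular* if the values of $\mathfrak g$ there span $\mathbb R^2$. By the inverse function theorem, its orbit is open. Call $u$ *active* if $w(\cdot,u)$ is not constant.

We use two elementary facts.

(F1) A continuous function on an interval that has a local extremum at every point is constant, since it has countably many local extreme values. One that has no local extremum is strictly monotone.

(F2) Let $k$ on $\mathbb R$ and $m$ on a band $I$ be smooth with positive derivatives. Suppose each field in $\mathfrak g$ satisfies

$$ak'=\lambda k+\alpha,\qquad bm'=\lambda m+\beta\tag{9}$$

for constants $\lambda,\alpha,\beta$ that depend on the field. Then the equations in (4) hold. To see this, integrate these linear differential equations along a path from $z_0$ to $z$. The first equation in (9) alone gives the first equation in (4).

### C.3 The contradiction

**Step 1: No interior point of $\Phi$ is active.** Suppose $u$ is such a point, and let $\psi=w(\cdot,u)$. Then $\psi\circ T=P\circ\psi$. By transitivity and (F1), $\psi$ is strictly monotone.

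If $Tx_0=x_0$, applying (8) at $(x_0,u')$ for $u'$ near $u$ shows that $P$ is the identity near $\psi(x_0)$. So $T$ is the identity near $x_0$. The fixed set of $T$ is open and closed, and $T$ is the identity everywhere.

Now take a field with $a(x_0)=0$, and a field with $a_0(x_0)\ne0$. By the implicit function theorem, we can compose the curve of the first with a reparametrized curve of the second so that $x_0$ stays fixed and the initial velocity is unchanged. Hence $a\equiv0$. All $x$-components are thus multiples of one nowhere vanishing function $a_0$.

With $k'=1/|a_0|$, (F2) shows that every $T_z$ is a translation in $k$. Take $I$ to be an open interval inside $\Phi$, any increasing bijection $m$, $\sigma=1$, and $\mu_2=0$. The structure is exceptional, a contradiction.

**Step 2: If $u$ lies in a band $I$, the nonregular points at height $u$ are isolated.** Consider the property that every field with $a(x)=0$ has $a'(x)=0$. It is invariant under $\Gamma$, so it holds at every $x$ or at none.

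Suppose it holds at none, and let $(x,u)$ be nonregular. Choose a field with $a(x)=0$ and $a'(x)\ne0$. Nonregularity gives $b(u)=0$. At nearby $x'\ne x$, this field is nonzero and horizontal, while some other field has $b(u)\neq0$. So $(x',u)$ is regular.

Suppose it holds everywhere. The Wronskian of any two $x$-components then vanishes, so the hyperplane of fields with $a(x)=0$ does not depend on $x$. Regularity does not depend on $x$ either. By invariance, either all points of $\mathbb R\times I$ are regular or none is.

If none is, all fields on that strip are multiples of one field $(a_0,b_0)$ whose components do not vanish. Take $k'=1/|a_0|$ and $m'=1/|b_0|$. By (F2), $\Gamma$ acts by translations in $(k,m)$. The interval $m(I)$ is invariant under a nonzero translation, so it equals $\mathbb R$. The structure is exceptional, a contradiction.

**Step 3: A smooth slope field.** Let the band $I$ contain an active $u$. By Step 2 and continuity, there is a regular point $(x,u)$ such that $w(\cdot,u)$ is not constant on any neighborhood of $x$. Let $O$ be its orbit. It is open and connected, and it projects onto $\mathbb R$ and onto $I$.

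Near $x$, the leaf through $(x,u)$ is not constant. By transitivity on $O$ and (F1), it is strictly monotone there, and so it is differentiable at some point. By transitivity again, all leaves are differentiable at all points of $O$. Their slope $\xi$ satisfies

$$\xi(Tx,Su)=\xi(x,u)\,S'(u)/T'(x).$$

This relation shows that $\xi$ is smooth on $O$. It also shows that $\xi$ never vanishes, since otherwise it would vanish on all of $O$.

Put $\varphi=\log|\xi|$ and $\kappa=\partial_x\partial_u\varphi$. Differentiate the relation along a curve in $\Gamma$, and then apply $\partial_x\partial_u$. Every field in $\mathfrak g$ satisfies

$$a\,\partial_x\varphi+b\,\partial_u\varphi=b'-a',\qquad a\,\partial_x\kappa+b\,\partial_u\kappa=-(a'+b')\kappa.\tag{10}$$

**Step 4: The action is affine.** We first show that $\kappa\equiv0$. Suppose $\kappa\ne0$ at some point. Separate changes of the coordinates $x$ and $u$ preserve the form of (10) and the nonvanishing of $\kappa$. By regularity, we may choose local coordinates in which one field is $(1,1)$. Then $\varphi=\theta(x-u)$ locally, and $\theta''=-\kappa\ne0$.

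Choose a second field with $\Delta=a(x)-b(u)\ne0$ at the point, and put $G=\log|\Delta|$. Equations (10) become

$$(\partial_x+\partial_u)G=-\theta'(x-u),\qquad(\partial_x-\partial_u)G=-(\theta'''/\theta'')(x-u).$$

Apply $\partial_x-\partial_u$ to the first equation and $\partial_x+\partial_u$ to the second. The left sides agree, so $\theta''=0$, a contradiction.

Since $\kappa\equiv0$, the first equation in (10) can be written as $a'+a\,\partial_x\varphi=b'-b\,\partial_u\varphi$. Locally, the left side depends only on $x$ and the right side only on $u$. Both therefore equal a constant $\lambda$ on the connected set $O$.

At each $x$ some field has $a(x)\ne0$, so $\partial_x\varphi=(\lambda-a')/a$ is a smooth function of $x$ alone on all of $O$. The same holds for $\partial_u\varphi$ as a function of $u$. Define $k$ on $\mathbb R$ and $m$ on $I$, with positive derivatives, by $(\log k')'=\partial_x\varphi$ and $(\log m')'=-\partial_u\varphi$. Then (9) holds, and $\xi=c\,k'/m'$ on $O$ for a constant $c\ne0$.

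**Step 5: The range of $m$ is a half-line.** By (F2) and nonexceptionality, $m(I)\ne\mathbb R$. Increasing affine maps act transitively on $m(I)$, so it is a half-line. Shift its endpoint to zero. Then $\beta=0$ for all fields, and $m\circ S_z=\sigma(z)m$.

Because a regular point exists, $(\lambda,\alpha)$ ranges over all of $\mathbb R^2$. It follows that $k(\mathbb R)=\mathbb R$, since a finite endpoint would be fixed by $\Gamma$. It also follows that every point of $\mathbb R\times I$ is regular, so this strip equals $O$.

Inside the strip, leaves have the form $m(u)=c\,(k(x)-k_0)$. Hence a leaf that meets the strip lies in it for exactly an open half-line of values of $x$. At the finite end of that half-line, the leaf reaches the endpoint of $I$ at which $m$ tends to zero.

**Step 6: Joining two bands.** Take a nonconstant leaf. Every value it takes is active. By Step 1, its range contains no interior point of $\Phi$, so it meets at least one band. Step 5 applies to each band it meets. The corresponding half-lines are disjoint, so there are at most two.

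On the remaining closed interval of $x$, the leaf takes values in $\Phi$. Its image there is connected and has no interior, so it is a single point $u_0$. If this closed interval had positive length, $w(\cdot,u_0)$ would be locally constant somewhere. By transitivity it would be constant everywhere, although $u_0$ is active.

So the closed interval is a single point, and there are exactly two bands. They have the common endpoint $u_0$. Call the lower one $I_-$ and the upper one $I_+$. Their coordinates $m_-$ and $m_+$ tend to zero at $u_0$, and map onto $(-\infty,0)$ and $(0,\infty)$.

For each of the associated coordinates $k_-$ and $k_+$, the $x$-components of $\mathfrak g$ form the space $\operatorname{span}(1/k',k/k')$. The Wronskians of pairs in this space are the multiples of $1/k'$. So $k_+$ is an affine function of $k_-$, and both bands have the same scale function $\sigma$.

Join $m_-$ and $m_+$ by setting $m(u_0)=0$. This gives an increasing bijection from $I_-\cup\{u_0\}\cup I_+$ onto $\mathbb R$ that satisfies (4) with $\mu_2=0$. The structure is exceptional, which is the desired contradiction. ∎
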